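# Distributed Proximal Optimization with Nonsymmetric Weights: An Impossibility Result and a Sharp Lower Bound for Linear Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal-Tracking solves convex decision-coupled problems for any penalty parameter and with no knowledge of the network, provided that the consensus matrix is symmetric and positive semi-definite. In this paper we study what it costs to give up symmetry. We consider all *linear* methods, which alternate a local proximal step with $m$ consensus rounds and fixed linear combinations of past iterates. If such a method has finite memory and retains the guarantee of Proximal-Tracking, then, on any connected undirected graph with a cycle and for almost every choice of doubly stochastic weights, it diverges on some linear feasibility problem, whatever the penalty. If instead a linear method is stable for all consensus matrices with contraction factor below $\sigma$, then it is slow on all of them, exact averaging included. The normalized product of its accumulated consensus and stationarity residuals is at least $\frac14\big(\frac{1+\sigma^m}{1-\sigma^m}\big)^2$ on every problem that it solves. An explicit algorithm, convergent for every penalty, shows that this constant is the best possible.

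*Key words:* Distributed Optimization; Proximal Algorithm; Directed Networks; Lower Bounds.

## 1 Introduction

An algorithm for a multi-agent system is often chosen before either the local data or the communication network is known. Schemes that need no tuning are therefore valuable, and it is important to know under which conditions they can exist.

We focus on *decision-coupled problems*, where agents with private convex costs and constraints look for a common optimal decision. For these problems Falsone and Prandini [3] introduced Proximal-Tracking. It converges for every constant penalty, allows different local constraint sets, and needs no smoothness. Its coefficients do not depend on the network, but the consensus matrix must be symmetric and positive semi-definite. Symmetry is also assumed for P-EXTRA [14], for NIDS [5], and in the recent rate analysis of Proximal-Tracking in [19]. Since gradient-tracking extends to directed graphs through the push-sum protocol [8], a similar extension of Proximal-Tracking is suggested in [3].

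Constant-step methods for directed graphs are available under additional assumptions. The works in [8, 11, 13], for example, use smooth costs and suitably chosen parameters. The earlier negative results closest to ours concern particular schemes. In [4] a saddle-point flow is shown to fail on some weight-balanced digraphs, and is repaired with a network-dependent gain. In [18] unbalanced matrices are exhibited for which exact diffusion and EXTRA diverge for every step-size. A related loss of stability, for second-order consensus on large directed rings, is studied in [16]. These results leave open whether a better design, with more memory or more communication, could avoid the difficulty.

Lower bounds for whole classes of methods are given in [12] for nonsmooth problems and in [6] for digraphs. They exhibit a hard problem on a network where information travels slowly. They do not limit the performance of a method on an easy problem or on a well-connected network.

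In this paper we consider all methods that combine proximal steps, consensus rounds, and fixed linear operations. For this class we establish the following facts:

1. A finite-memory method with the guarantee of Proximal-Tracking is unstable for *almost every* doubly stochastic choice of weights, on any connected undirected graph with a cycle. Moreover, no finite-memory method solves all problems on all directed rings (Theorem 1).
2. A method that is stable whenever the contraction factor is below $\sigma$ obeys a lower bound on its accumulated residuals, on *every* such network and *every* problem that it solves. With finite memory, its linear rate is also limited, even for two agents that average exactly (Theorem 2).
3. The first of these bounds has the optimal constant, and the second has the optimal order (Theorem 3).

With doubly stochastic weights the push-sum normalization is identically one, so push-sum variants of these methods are covered. Methods with adaptive, time-varying, or agent-dependent coefficients are not covered, nor are methods that also use the transposed weights.

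Our analysis is in the frequency domain. That an exact distributed method contains a second-order consensus filter was shown for gradient methods in [17], and Lemma 3 is a version of this fact. Conformal maps of a slit plane come from the gain margin problem [15], and frequency-domain limits on the rates of distributed gradient methods are derived in [20]. The constancy statement in Lemma 2 is an instance of the behavior of analytic functions on a face of the bidisk [1]. We prove what we need directly.

Section 2 describes the set-up. Section 3 states and proves the results, Section 4 works out an example, and Section 5 concludes the paper.

**Notation** The vector of ones in $\mathbb R^N$ is $\mathbb 1$, and $J=\frac1N\mathbb 1\mathbb 1^\top$. Bold symbols stack the vectors of the $N$ agents, and $N\times N$ matrices act on them blockwise. We set $\bar{\boldsymbol x}=J\boldsymbol x$ and $\boldsymbol x^\perp=\boldsymbol x-\bar{\boldsymbol x}$. Norms are Euclidean or spectral, and $^*$ is the conjugate transpose. The generating series of a sequence is $\hat x(q)=\sum_{k\ge0}x_kq^k$. The open unit disk is $\mathbb D$, and
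$$\psi(q)=\frac{1+q}{1-q}.$$

## 2 Preliminaries

### 2.1 Optimization Problem and Assumptions

A group of $N\ge2$ agents addresses the problem
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^Nf_i(x)\quad\text{subject to: } x\in\bigcap_{i=1}^NX_i.\tag{$\mathcal P$}$$
As in [3], every problem below is understood to satisfy the following assumption.

**Assumption 1 (Convexity and solvability)** *Each $f_i:\mathbb R^n\to\mathbb R$ is convex. The sets $X_i$ are closed and convex, and their relative interiors have a common point. Problem $\mathcal P$ has an optimal solution.* □

Let $\varphi_i$ be the sum of $f_i$ and the indicator function of $X_i$. We call $(\boldsymbol x^\star,\boldsymbol v^\star)$ an *optimal pair* if
$$\boldsymbol x^\star=\mathbb 1\otimes x^\star,\qquad v_i^\star\in\partial\varphi_i(x^\star),\qquad \sum_iv_i^\star=0 .$$
Such a pair exists by [10, Theorem 23.8]. It is *nontrivial* if $\boldsymbol x^\star\ne0$ and $\boldsymbol v^\star\neq0$. For instance, the only optimal pair of the unconstrained scalar problem
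$$f_i(x)=\tfrac12(x-1)^2+a_ix,\qquad \textstyle\sum_ia_i=0,\quad a\ne0,\tag{1}$$
is nontrivial.

### 2.2 Distributed Computation Framework

The agents communicate through a fixed matrix $W$, with $w_{ij}>0$ exactly when $i=j$ or agent $i$ receives from agent $j$.

**Assumption 2 (Consensus matrix)** *$W$ is nonnegative and doubly stochastic, its diagonal is positive, and its graph is strongly connected.* □

Symmetry is not required. Both $\operatorname{span}\mathbb 1$ and $\mathbb 1^\perp$ are invariant under $W$. We write $W_\perp$ for the restriction of $W$ to $\mathbb 1^\perp$, in a real orthonormal basis. The *contraction factor* of $W$ is $\|W_\perp\|=\|W-J\|$. For $\sigma\in(0,1)$, let $\mathscr W_\sigma$ be the set of consensus matrices, of any size, with $\|W-J\|<\sigma$.

### 2.3 Linear Proximal Methods

**Definition 1 (Linear method)** *An $m$-round linear method is given by real polynomials $G_1,G_2,\dots$ with $\deg G_j\le mj$, which do not depend on $W$, on $\mathcal P$, or on the penalty $c>0$. For $k\ge0$ it computes*
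$$\boldsymbol p_k=\sum_{j=1}^kG_j(W)\boldsymbol x_{k-j},\qquad x_{i,k}=\operatorname*{argmin}_x\ \varphi_i(x)+\tfrac1{2c}\|x-p_{i,k}\|^2,\qquad \boldsymbol v_k=\tfrac1c(\boldsymbol p_k-\boldsymbol x_k).$$
*It has finite memory if $G_j(\lambda)=CA(\lambda)^{j-1}B(\lambda)$ for some polynomial matrices $A,B$ and a constant row vector $C$.* □

Note that $v_{i,k}\in\partial\varphi_i(x_{i,k})$. The degree bound says that information which is $j$ iterations old has gone through at most $mj$ consensus rounds. Any number of vectors may be sent in a round. A scheme that stores finitely many vectors, initializes them at zero, and updates them by fixed linear rules has finite memory. A different common starting point amounts to translating $\mathcal P$.

With $H(q,\lambda)=1-\sum_{j\geq1}G_j(\lambda)q^j$, we have the identity of formal series
$$c\,\hat{\boldsymbol v}(q)=-H(q,W)\,\hat{\boldsymbol x}(q).\tag{2}$$
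Proximal-Tracking is defined by $\boldsymbol x_{k+1}=W\boldsymbol x_k-c\boldsymbol g_{k+1}$ and $\boldsymbol g_{k+1}=W\boldsymbol g_k+\boldsymbol v_{k+1}-\boldsymbol v_k$. Started from zero, and up to a shift of the index, it is a one-round finite-memory method. So is P-EXTRA with the usual matrices $W$ and $(I+W)/2$. Their series are, respectively,
$$H=\frac{(1-q\lambda)^2}{1-q},\qquad H=\frac{1-(1+\lambda)q+\frac12(1+\lambda)q^2}{1-q}.\tag{3}$$

A method *solves* $\mathcal P$ on $W$ with penalty $c$ if $(\boldsymbol x_k,\boldsymbol v_k)$ converges to an optimal pair. We also need a much weaker property. A *linear feasibility problem* has $f_i=0$ and affine sets $X_i$. Its proximal steps are projections, so $\boldsymbol x_k$ does not depend on $c$.

**Definition 2 (Stability)** *A method is stable at $W$ if $\limsup_k\|\boldsymbol x_k\|^{1/k}\le1$ on every linear feasibility problem in $\mathbb R^4$.* □

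A method that solves every problem on $W$, even with a problem-dependent penalty, is stable at $W$.

### 2.4 Performance Measures

The accumulated consensus and stationarity residuals of a run are
$$E_x=\limsup_{K\to\infty}\Big\|\sum_{k=0}^K\boldsymbol x_k^\perp\Big\|,\qquad E_v=\limsup_{K\to\infty}\Big\|\sum_{k=0}^K\bar{\boldsymbol v}_k\Big\| .$$
These are the asymptotic constants in the $O(1/K)$ decay of the residuals of the running averages. They are also lower bounds on $\sum_k\|\boldsymbol x_k^\perp\|$ and $\sum_k\|\bar{\boldsymbol v}_k\|$.

The penalty trades one residual against the other, so we study their product. For Proximal-Tracking with symmetric $W\succeq0$, convergence [3] together with (2) and (3) gives $E_x=c\|(I-W_\perp)^{-2}\boldsymbol v^\star\|$ and $E_v=\|\boldsymbol x^\star\|/c$. Hence
$$E_xE_v\le\frac{\|\boldsymbol x^\star\|\|\boldsymbol v^\star\|}{(1-\|W-J\|)^2},\tag{4}$$
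which improves automatically when the network is well connected.

To assess the last iterate we use an easy benchmark. Two agents with $W=J$ look for the point $x^\star=(1,0)$ where the lines
$$X_{1,2}=\{(1+z,\pm\sqrt t\,z):z\in\mathbb R\}$$
meet. For $t\in[\frac13,3]$ the lines cross at an angle of at least $60^\circ$. We set
$$r_\star=\sup_{t\in[1/3,3]}\ \limsup_{k\to\infty}\|\boldsymbol x_k-\boldsymbol x^\star\|^{1/k}.$$
Proximal-Tracking has $r_\star=\sqrt3/2$, see Section 4.

## 3 Limits of Linear Proximal Methods

### 3.1 Main Results and Interpretation

The first result assumes the guarantee of Proximal-Tracking for two agents only.

**Theorem 1 (Impossibility)** *Consider a finite-memory linear method.*

*(a) Suppose that it solves every problem, for some penalty, on every symmetric positive definite $2\times2$ consensus matrix. Let $\mathcal G$ be a connected undirected graph containing a cycle of length at least three. Then the method is unstable at almost every consensus matrix with graph $\mathcal G$. More precisely, the exceptions lie in a proper algebraic subset of the affine hull of these matrices.*

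*(b) Let $\Pi_N$ be the cyclic shift matrix of order $N$. With or without the hypothesis in (a), there are $N\geq3$ and a problem that the method solves for no penalty on the directed ring $W=(I+\Pi_N)/2$.* □

In particular, under (a), every symmetric consensus matrix on $\mathcal G$ is a limit of matrices at which the method has geometrically growing iterates for every $c$. To tolerate asymmetry, one must therefore design the method for a restricted family of networks. The next result gives the cost of doing so. Let
$$\kappa=\psi(\sigma^m)=\frac{1+\sigma^m}{1-\sigma^m}.$$

**Theorem 2 (Lower bounds)** *Consider an $m$-round linear method that is stable at every matrix in $\mathscr W_\sigma$.*

*(a) Suppose that it solves a problem on some $W\in\mathscr W_\sigma$ with some penalty, and let $(\boldsymbol x^\star,\boldsymbol v^\star)$ be the limit. Then either one of $E_x,E_v$ is infinite, or*
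$$E_xE_v\ \ge\ \frac{\kappa^2}{4}\,\|\boldsymbol x^\star\|\,\|\boldsymbol v^\star\|.\tag{5}$$

*(b) If the method has finite memory, and at least one run as in (a) has a nontrivial limit, then $r_\star\ge1-\sqrt{3/2}\,/\kappa$.* □

Part (a) allows unbounded memory. Unlike (4), its right-hand side does not improve with the network in use. For $m=1$ and $\sigma\to1$ we have $\kappa^2/4\sim(1-\sigma)^{-2}$. Thus, even at $W=J$, the method has the constant that (4) assigns to the worst symmetric network of the family.

Algorithm 1 shows that (5) is sharp. There, $[W^m\boldsymbol z]_i$ is what agent $i$ holds after $m$ consensus rounds on $\boldsymbol z$, and
$$\theta\in[0,1),\qquad \beta=\frac{(1-\sigma^m)^2}{(1+\sigma^m)(1+\theta\sigma^m)}.$$

> **Algorithm 1** Decision-Tracking
>
> 1: **Initialization** $\xi_{i,0}=d_{i,0}=u_{i,0}=0$
>
> 2: **For each iteration** $k$ **do**
>
> 3: $\quad x_{i,k}=\operatorname{argmin}_{x\in X_i}\ f_i(x)+\frac1{2c}\|x-\xi_{i,k}+u_{i,k}\|^2$
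>
> 4: $\quad\xi_{i,k+1}=[W^m((1+\theta)\boldsymbol x_k-\theta\boldsymbol\xi_k)]_i$
>
> 5: $\quad d_{i,k+1}=x_{i,k}-[W^m(\boldsymbol x_k-\boldsymbol d_k)]_i$
>
> 6: $\quad u_{i,k+1}=u_{i,k}+2\beta\,d_{i,k+1}$

Steps 3 and 4 are a relaxed, constant-penalty form of the distributed proximal scheme in [7], corrected by $u_{i,k}$. Step 5 applies dynamic average consensus [21] to the decisions rather than to the subgradients, so that $d_{i,k}$ estimates the deviation of agent $i$ from the network average. Step 6 integrates this deviation. As in Proximal-Tracking, two vectors are sent per round.

**Theorem 3 (Sharpness)** *(a) Algorithm 1 is an $m$-round finite-memory linear method. It solves every problem, on every $W\in\mathscr W_\sigma$ and for every $c>0$, and its limit satisfies*
$$E_xE_v=\frac\kappa4\Big(\kappa+\frac{1-\theta}{1+\theta}\Big)\|\boldsymbol x^\star\|\|\boldsymbol v^\star\| .$$
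*Letting $\theta\to1$ shows that the constant in (5) cannot be increased.*

*(b) Some $m$-round finite-memory linear method solves every problem, on every $W\in\mathscr W_\sigma$ and for every $c>0$, and has $r_\star\le1-1/(11\kappa)$.* □

### 3.2 Analysis of Linear Methods

Since $H(0,\lambda)=1$, we can define the formal series
$$T(q,\lambda)=\frac{H(q,\lambda)}{H(q,1)},\qquad \Phi(q,\lambda)=\sqrt{T(q,\lambda)}=1+\sum_{j\ge1}\Phi_j(\lambda)q^j .$$
The degree bound of Definition 1 is preserved by products, and hence by the geometric and binomial expansions used here. So $\Phi_j$ is a real polynomial of degree at most $mj$. Moreover, $T(q,1)=\Phi(q,1)=1$.

Let $\Lambda$ be the set of $\lambda\in\mathbb C$ for which $\Phi(\cdot,\lambda)$ converges in $\mathbb D$ and has nonnegative real part there. For $\lambda\in\Lambda$, the Herglotz theorem [2, Chapter 1] provides a probability measure $\mu$ on the unit circle such that
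$$\Phi(q,\lambda)=\int\frac{w+q}{w-q}\,d\mu(w).$$
Let $\gamma(\lambda)=\mu(\{1\})\in[0,1]$. The representation gives
$$|\Phi_j(\lambda)|\le2,\qquad \lim_{q\uparrow1}\frac{\Phi(q,\lambda)}{\psi(q)}=\gamma(\lambda),\qquad \operatorname{Re}\big[\Phi(q,\lambda)-\gamma(\lambda)\psi(q)\big]\ge0\ \text{ in }\mathbb D,\tag{6}$$
where the limit follows by dominated convergence. By the coefficient bound, $\Lambda$ is closed and $\Phi$ is continuous on $\mathbb D\times\Lambda$.

#### 3.2.1 A Family of Test Problems

Identify $\mathbb R^4$ with $\mathbb C^2$. For $b\in\mathbb C^N$, consider the linear feasibility problem with
$$X_i=\{(1+z,\ b_iz):z\in\mathbb C\}.\tag{7}$$
All these sets contain $(1,0)$. Write $x_{i,k}=(1+z_{i,k},b_iz_{i,k})$ and $D=\operatorname{diag}(b)$.

The vector $v_{i,k}$ is normal to $X_i$, so its two complex coordinates satisfy $v^{(1)}_{i,k}+b_i^*v^{(2)}_{i,k}=0$. Substituting (2) and dividing by $H(q,1)$ yields
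$$\big[T(q,W)+D^*T(q,W)D\big]\hat{\boldsymbol z}(q)=-\frac{\mathbb 1}{1-q}.\tag{8}$$
At $q=0$ the matrix in brackets is $I+D^*D$, so (8) determines $\hat{\boldsymbol z}$ uniquely.

Suppose now that $Wy=\lambda y$ with $|y_i|=1$ for all $i$, and take $b=\sqrt t\,y$ with $t>0$. Then the solution of (8) is
$$\hat{\boldsymbol z}(q)=-\frac{\mathbb 1}{(1-q)\,(1+t\,T(q,\lambda))}.\tag{9}$$
The benchmark of Section 2.4 is the case $W=J$, $y=(1,-1)$, $\lambda=0$, in which all iterates are real.

**Lemma 1 (Positivity)** *If the method is stable at $W$, and $Wy=\lambda y$ with $|y_i|=1$ for all $i$, then $\lambda\in\Lambda$.*

PROOF. By (9), for each $t>0$ the series $1/(1+tT(\cdot,\lambda))$ converges in $\mathbb D$. Hence $T(\cdot,\lambda)$ extends meromorphically to $\mathbb D$ and takes no value in $(-\infty,0)$. It is either identically one or an open map into the Riemann sphere, so it also omits $0$ and $\infty$. Its principal square root is then holomorphic in $\mathbb D$, has positive real part, and has Taylor series $\Phi(\cdot,\lambda)$. □

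#### 3.2.2 Rigidity of the Low-Frequency Gain

On real eigenvalues the gain $\gamma(\lambda)$ is free to vary. For Proximal-Tracking it equals $(1-\lambda)/2$ on $[0,1)$, which is the reason for (4). Complex eigenvalues remove this freedom.

**Lemma 2 (Rigidity)** *Let $\lambda_0<1$ and $\sigma\in(0,1]$. Suppose that $\Lambda$ contains the boundary of the open disk $\Omega$ with center $\lambda_0$ and radius $r=\sigma(1-\lambda_0)$. Then $\Omega\subset\Lambda$, the function $\gamma$ is constant on $\Omega$, and*
$$\lim_{q\uparrow1}(1-q)^2T(q,\lambda)=4\gamma^2\quad\text{locally uniformly in }\Omega,\qquad \gamma\le\frac{1-\sigma^m}{1+\sigma^m}.$$

PROOF. By the maximum principle, $|\Phi_j|\le2$ on the closure of $\Omega$. Thus, for each $q\in\mathbb D$, the function $\Phi(q,\cdot)$ is holomorphic in $\Omega$ and continuous up to the boundary. The minimum principle for its real part gives $\Omega\subset\Lambda$.

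For $q\in(0,1)$, the holomorphic functions $\Phi(q,\cdot)/\psi(q)$ are bounded by one on $\Omega$. By (6) they converge pointwise to $\gamma(\cdot)$ as $q\uparrow1$. By Vitali's theorem the convergence is locally uniform and the limit is holomorphic. A real-valued holomorphic function is constant. Squaring gives the stated limit.

It remains to bound $\gamma$. Write
$$\Phi(q,\lambda_0+rw)-\gamma\psi(q)=\sum_{j\ge0}\alpha_j(w)q^j .$$
By (6) and continuity, this function has nonnegative real part for $q\in\mathbb D$ and $|w|\le1$. Since $\deg\alpha_j\le mj$, each $w^{mj}\alpha_j(1/w)$ is a polynomial. It is bounded by $4$ on the unit circle, and hence in the unit disk. Therefore, for fixed $s\in(0,1)$,
$$F(w)=\sum_{j\ge0}w^{mj}\alpha_j(1/w)\,s^j$$
is holomorphic in $\mathbb D$ and continuous on its closure.

For $|w|=1$ we have $F(w)=\Phi(sw^m,\lambda_0+r/w)-\gamma\psi(sw^m)$, so $\operatorname{Re}F(w)\ge0$. It follows that $\operatorname{Re}F(\sigma)\ge0$. But $\lambda_0+r/\sigma=1$ and $\Phi(\cdot,1)=1$, so
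$$0\le F(\sigma)=1-\gamma\,\psi(s\sigma^m).$$
Letting $s\uparrow1$ concludes the proof. □

#### 3.2.3 A Consequence of Exactness

We use Abel's theorem in the following form: if $x_k\to x$, then $(1-q)\hat x(q)\to x$ as $q\uparrow1$.

Consider a run that converges to an optimal pair, and let $\ell(\boldsymbol z)=\boldsymbol x^{\star\top}\boldsymbol z$. Splitting (2) into its average and disagreement parts gives
$$c\,\ell(\hat{\boldsymbol v})=-H(q,1)\,\ell(\hat{\boldsymbol x}),\qquad c\,\hat{\boldsymbol v}^\perp=-H(q,1)\,T(q,W_\perp)\,\hat{\boldsymbol x}^\perp.\tag{10}$$

**Lemma 3 (Double pole)** *If a finite-memory method converges on $W$ to a nontrivial optimal pair, then the rational matrix $T(q,W_\perp)$ has a pole of order at least two at $q=1$.*

PROOF. As $q\uparrow1$, we have $(1-q)\ell(\hat{\boldsymbol v})\to0$ and $(1-q)\ell(\hat{\boldsymbol x})\to\|\boldsymbol x^\star\|^2>0$. So the rational function $H(q,1)$ vanishes at $q=1$. By (10),
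$$c(1-q)\hat{\boldsymbol v}^\perp=-\frac{H(q,1)}{1-q}\cdot(1-q)T(q,W_\perp)\cdot(1-q)\hat{\boldsymbol x}^\perp .$$
The left-hand side tends to $c\boldsymbol v^\star\ne0$. On the right, the first factor is bounded and the last tends to zero. Hence $(1-q)T(q,W_\perp)$ is unbounded. □

### 3.3 Proof of Theorem 1

By finite memory, we can write
$$T(q,\lambda)=(1-q)^{-\nu}\frac{P(q,\lambda)}{Q(q,\lambda)},$$
where $\nu\in\mathbb Z$ and $P,Q$ are real polynomials such that $P(1,\cdot)$ and $Q(1,\cdot)$ are not identically zero. Let $\mathcal Z$ be the finite set of zeros of $P(1,\cdot)Q(1,\cdot)$, and let $\rho(\lambda)=P(1,\lambda)/Q(1,\lambda)$. If $W_\perp$ has no eigenvalue in $\mathcal Z$, then $\rho(W_\perp)$ is invertible and
$$(1-q)^\nu T(q,W_\perp)\to\rho(W_\perp)\quad\text{as }q\to1\text{ in }\mathbb C.\tag{11}$$
We prove (a) in three steps.

*Step 1: $\nu=2$ and $\rho$ is not constant.* For $\lambda\in(0,1)\setminus\mathcal Z$, consider the $2\times2$ consensus matrix $\lambda I+(1-\lambda)J$. It is symmetric positive definite, and $(1,-1)$ is an eigenvector with eigenvalue $\lambda$. Lemma 1 gives $\lambda\in\Lambda$, so $\nu\le2$ by (6). Lemma 3, applied to problem (1), gives $\nu\ge2$. Therefore $\nu=2$ and $\rho(\lambda)=4\gamma(\lambda)^2>0$.

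If $\rho$ were constant, $\gamma(\lambda)$ would equal some $\gamma_0>0$ for all these $\lambda$. Letting $\lambda\uparrow1$ in the last relation of (6) would give $1\ge\gamma_0\psi(q)$ for all $q\in(0,1)$, which is false.

*Step 2: if $W_\perp$ has no eigenvalue in $\mathcal Z$ and $K=\rho(W_\perp)$ is not symmetric, then the method is unstable at $W$.* Since $K$ is real and not symmetric, there is a complex vector $y\perp\mathbb 1$ such that $\omega=y^*Ky/N$ is not real. The equation $s^2=-\omega$ then has a root $s_0$ with $\operatorname{Re}s_0>0$. Let $\Delta$ be a closed disk centered at $s_0$ and contained in the open right half-plane.

Take $b=\varepsilon y$ in (7), and put $q=1-\varepsilon s$ with $s\in\Delta$. For small $\varepsilon>0$, all these $q$ lie in $\mathbb D$. Let $M$ be the matrix in brackets in (8), partitioned according to $\operatorname{span}\mathbb 1\oplus\mathbb 1^\perp$. In this decomposition $T(q,W)$ is block diagonal, with blocks $1$ and $T(q,W_\perp)$. By (11), as $\varepsilon\to0$ and uniformly on $\Delta$,
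$$M_{11}\to1+\frac{\omega}{s^2},\qquad M_{12},M_{21}=O(1),\qquad \varepsilon^2M_{22}\to\frac K{s^2}.$$
Since $K$ is invertible, the Schur complement $S_\varepsilon=M_{11}-M_{12}M_{22}^{-1}M_{21}$ is holomorphic on $\Delta$ for small $\varepsilon$, and it converges uniformly to $1+\omega/s^2$. By Hurwitz's theorem, $S_\varepsilon$ has an isolated zero in $\Delta$ for small $\varepsilon$.

From (8),
$$\frac1N\mathbb 1^\top\hat{\boldsymbol z}(q)=-\frac1{(1-q)S_\varepsilon}.$$
The rational function on the left thus has a pole in $\mathbb D$. Its Taylor series has radius of convergence less than one, so $\limsup_k\|\boldsymbol x_k\|^{1/k}>1$.

*Step 3: Step 2 applies to almost every $W$.* Let $\mathcal A$ be the affine space of real matrices with unit row and column sums that vanish outside the diagonal and the edges of $\mathcal G$. The consensus matrices with graph $\mathcal G$ form a nonempty open subset of $\mathcal A$. Step 2 fails to apply only if
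$$\det\big[P(1,W_\perp)Q(1,W_\perp)\big]=0\quad\text{or}\quad P(1,W_\perp)\operatorname{adj}Q(1,W_\perp)\text{ is symmetric}.$$
These conditions define an algebraic subset of $\mathcal A$. It suffices to find one point of $\mathcal A$ outside it.

Let $\rho(1-x)=\sum_i\rho_ix^i$ be the Laurent expansion at $x=0$. By Step 1, $\rho_j\ne0$ for some $j\ne0$. Let $L_0$ be the Laplacian of $\mathcal G$, let $\Gamma$ be the adjacency matrix of an oriented cycle of $\mathcal G$ of length at least three, and set
$$L=L_0+\eta(\Gamma-\Gamma^\top).$$
This matrix has zero row and column sums, and for $\eta>0$ it is not symmetric.

Since $L_0$ is positive definite on $\mathbb 1^\perp$, for small $\eta$ the eigenvalues of $L_\perp$ are nonzero and have arguments in $(-\pi/|j|,\pi/|j|)$. Then $L_\perp$ is the principal power $(L_\perp^j)^{1/j}$, which is a polynomial in $L_\perp^j$. Consequently $L_\perp^j$ is not symmetric.

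The antisymmetric part of $\rho(I-tL_\perp)=\sum_i\rho_it^iL_\perp^i$ is therefore a nonzero Laurent series in $t$. For all small $t>0$ it does not vanish, and $I-tL_\perp$ has no eigenvalue in $\mathcal Z$. The matrix $I-tL\in\mathcal A$ is the required point, which proves (a).

For (b), suppose that the method solves every problem on every ring, for some penalty. The ring matrices have the Fourier vectors as eigenvectors, and their eigenvalues are dense in the circle $|\lambda-\frac12|=\frac12$. By Lemma 1 and closedness, this circle lies in $\Lambda$. Lemma 2 with $\sigma=1$ gives $\gamma=0$, and hence $\nu\le1$.

For distinct primes $N$, the spectra of $W_\perp$ are disjoint, so one of them avoids $\mathcal Z$. On that ring, (11) contradicts Lemma 3 applied to problem (1). □

**Remark 1** *For the two methods in (3), we have $\rho(\lambda)=(1-\lambda)^2$ and $\rho(\lambda)=(1-\lambda)/2$, with $\mathcal Z=\{1\}$. The eigenvalues of $I-W_\perp$ have positive real part. Step 2 and the principal-power argument then show that both methods are unstable at every nonsymmetric consensus matrix. In general, the problem built in Step 2 may be ill-conditioned, and the growth may be slow.*

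### 3.4 Proof of Theorem 2

For $0<r<\sigma$, the matrix $r\Pi_N+(1-r)J$ belongs to $\mathscr W_\sigma$. Its Fourier eigenvectors have entries of modulus one, and its eigenvalues include $re^{2\pi\mathrm ij/N}$ for $0<j<N$. By Lemma 1 and closedness, $\Lambda$ contains the circle $|\lambda|=\sigma$. Lemma 2 with $\lambda_0=0$ then provides a constant $\gamma\le1/\kappa$.

Now let $W\in\mathscr W_\sigma$ be arbitrary. The spectrum of $W_\perp$ lies in $|\lambda|<\sigma$. By Cauchy's integral formula, the matrices $\Phi_j(W_\perp)$ are bounded, the series $T(q,W_\perp)$ converges in $\mathbb D$, and
$$\lim_{q\uparrow1}(1-q)^2T(q,W_\perp)=4\gamma^2I.\tag{12}$$

*Part (a).* We may assume that $\boldsymbol x^\star\neq0$ and that $E_x,E_v$ are finite. Eliminating $H(q,1)$ from (10) gives
$$\ell(\hat{\boldsymbol x})\,\hat{\boldsymbol v}^\perp=\ell(\hat{\boldsymbol v})\,T(q,W_\perp)\,\hat{\boldsymbol x}^\perp,\tag{13}$$
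where every factor converges in $\mathbb D$.

For $q\in(0,1)$, a generating series is a weighted average of the partial sums of its sequence, with weights $(1-q)q^K$. Since $\ell(\boldsymbol v_k)=\ell(\bar{\boldsymbol v}_k)$, we obtain
$$\limsup_{q\uparrow1}\|\hat{\boldsymbol x}^\perp(q)\|\le E_x,\qquad\limsup_{q\uparrow1}|\ell(\hat{\boldsymbol v}(q))|\le\|\boldsymbol x^\star\|E_v .$$
Multiply (13) by $(1-q)^2$ and let $q\uparrow1$. The left-hand side tends to $\|\boldsymbol x^\star\|^2\boldsymbol v^\star$, so (12) yields
$$\|\boldsymbol x^\star\|\|\boldsymbol v^\star\|\le4\gamma^2E_xE_v\le\frac4{\kappa^2}E_xE_v .$$

*Part (b).* Lemma 3 and (12) give $\gamma>0$. We may assume $r_\star<1$. Fix $R>1$ with $Rr_\star<1$, and write $T=T(\cdot,0)$.

By (9), $1/(1+tT)$ is holomorphic in $|q|<R$ for all $t\in[\frac13,3]$. So $T$ omits $[-3,-\frac13]$ in that disk, and $V=8/(1+3T)$ is holomorphic there and omits $(-\infty,-1]$. Consequently
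$$g=\frac{\sqrt{1+V}-1}{\sqrt{1+V}+1}$$
maps $|q|<R$ holomorphically into $\mathbb D$.

As $q\to1$, we have $T\sim4\gamma^2/(1-q)^2$, and hence $g\sim V/4\sim(1-q)^2/(6\gamma^2)$. The Schwarz lemma at this double zero gives
$$|g(q)|\le\Big|\frac{R(q-1)}{R^2-q}\Big|^2 .$$
Dividing by $|q-1|^2$ and letting $q\to1$, we find $R-1/R\le\sqrt6\,\gamma$. Since $2(1-1/R)\le R-1/R$, it follows that $1-1/R\le\sqrt{3/2}\,/\kappa$. Letting $1/R\downarrow r_\star$ concludes the proof. □

### 3.5 Proof of Theorem 3

*Part (a).* Algorithm 1 fits Definition 1, with stored vectors $(\boldsymbol\xi_k,\boldsymbol d_k,\boldsymbol u_k)$ and $\boldsymbol p_k=\boldsymbol\xi_k-\boldsymbol u_k$. Since $\|W^m-J\|<\sigma^m$, it suffices to treat $m=1$. Define
$$h(\zeta)=\frac{1-\zeta}{1+\theta\zeta},\qquad \chi(\zeta)=h(\zeta)-\beta\psi(\zeta),$$
and note that $\beta=h(\sigma)/\psi(\sigma)$. Step 4 gives $\hat{\boldsymbol x}-\hat{\boldsymbol\xi}=h(qW)\hat{\boldsymbol x}$. Steps 5 and 6 give $\hat{\boldsymbol u}=\beta[\psi(q)I-\psi(qW)]\hat{\boldsymbol x}$. Hence
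$$H(q,\lambda)=\beta\psi(q)+\chi(q\lambda).\tag{14}$$
Define $\boldsymbol e_k$ by $\hat{\boldsymbol e}=\chi(qW_\perp)\hat{\boldsymbol x}^\perp$.

**Lemma 4 (Strict passivity)** *There is $\delta>0$ such that $\sum_{k=0}^K\boldsymbol e_k^\top\boldsymbol x_k^\perp\ge\delta\sum_{k=0}^K\|\boldsymbol x_k^\perp\|^2$ for all $K$. If $\{\boldsymbol x_k^\perp\}$ is square summable, so is $\{\boldsymbol e_k\}$.*

PROOF. See the Appendix. □

Fix any optimal pair, and for $k\ge-1$ let $\boldsymbol s_k=\frac{c}{2\beta}\boldsymbol v^\star+\sum_{j=0}^k\boldsymbol x_j^\perp$. By (2) and (14),
$$c(\boldsymbol v_k^\perp-\boldsymbol v^\star)=-\boldsymbol e_k-\beta(\boldsymbol s_k+\boldsymbol s_{k-1}).\tag{15}$$
Taking the inner product with $\boldsymbol x_k^\perp=\boldsymbol s_k-\boldsymbol s_{k-1}$ gives
$$c(\boldsymbol v_k^\perp-\boldsymbol v^\star)^\top\boldsymbol x_k^\perp=-\boldsymbol e_k^\top\boldsymbol x_k^\perp-\beta\|\boldsymbol s_k\|^2+\beta\|\boldsymbol s_{k-1}\|^2.\tag{16}$$

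As for the averages, we have $\bar{\boldsymbol d}_k=\bar{\boldsymbol u}_k=0$ for all $k$. Thus
$$\bar{\boldsymbol x}_k=\bar{\boldsymbol\xi}_k-c\bar{\boldsymbol v}_k,\qquad\bar{\boldsymbol\xi}_{k+1}=\bar{\boldsymbol\xi}_k-(1+\theta)c\bar{\boldsymbol v}_k,\tag{17}$$
and expanding the square yields
$$c\,\bar{\boldsymbol v}_k^\top(\bar{\boldsymbol x}_k-\boldsymbol x^\star)=\frac{\|\bar{\boldsymbol\xi}_k-\boldsymbol x^\star\|^2-\|\bar{\boldsymbol\xi}_{k+1}-\boldsymbol x^\star\|^2}{2(1+\theta)}-\frac{1-\theta}2\|c\bar{\boldsymbol v}_k\|^2.\tag{18}$$

The left-hand sides of (16) and (18) add up to $\mu_k=c(\boldsymbol v_k-\boldsymbol v^\star)^\top(\boldsymbol x_k-\boldsymbol x^\star)$, which is nonnegative by monotonicity of the subdifferential. Let
$$U_k=\beta\|\boldsymbol s_k\|^2+\frac{\|\bar{\boldsymbol\xi}_{k+1}-\boldsymbol x^\star\|^2}{2(1+\theta)} .$$
Summing over $k$, we obtain
$$U_K+\sum_{k=0}^K\Big(\mu_k+\boldsymbol e_k^\top\boldsymbol x_k^\perp+\frac{1-\theta}2\|c\bar{\boldsymbol v}_k\|^2\Big)=U_{-1}.\tag{19}$$
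By Lemma 4, $\{\mu_k\}$ is summable, and $\{\boldsymbol x_k^\perp\}$, $\{\bar{\boldsymbol v}_k\}$, $\{\boldsymbol e_k\}$ are square summable. The series in (19) thus converges, and so does $U_K$.

By (15) and (17), $2\beta\boldsymbol s_k=-c(\boldsymbol v_k-\boldsymbol v^\star)+o(1)$ and $\bar{\boldsymbol\xi}_{k+1}=\boldsymbol x_k+o(1)$. Therefore
$$\frac{c^2}{4\beta}\|\boldsymbol v_k-\boldsymbol v^\star\|^2+\frac{\|\boldsymbol x_k-\boldsymbol x^\star\|^2}{2(1+\theta)}\tag{20}$$
converges for every optimal pair. In particular, $(\boldsymbol x_k,\boldsymbol v_k)$ is bounded and has a cluster point. This point is an optimal pair, because $\boldsymbol x_k^\perp\to0$, $\bar{\boldsymbol v}_k\to0$, and each $\partial\varphi_i$ has a closed graph. Using it in (20) shows that the whole sequence converges to it.

For the limiting pair we have $\boldsymbol s_k\to0$ and $\bar{\boldsymbol\xi}_k\to\boldsymbol x^\star$. By the definition of $\boldsymbol s_k$ and by (17),
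$$E_x=\frac{c\|\boldsymbol v^\star\|}{2\beta},\qquad E_v=\frac{\|\boldsymbol x^\star\|}{(1+\theta)c}.$$
The stated product follows from $\beta=h(\sigma)/\kappa$ and the identity
$$\frac1{h(\zeta)}=\frac{1+\theta}2\psi(\zeta)+\frac{1-\theta}2.\tag{21}$$

*Part (b).* Let $n_0=\lceil\ln2/(m\ln(1/\sigma))\rceil$, so that $W^{mn_0}\in\mathscr W_{1/2}$ for all $W\in\mathscr W_\sigma$. Let $G_j$ be the polynomials of the one-round Algorithm 1 designed for $\mathscr W_{1/2}$ with $\theta=0$, for which $\beta=1/6$.

Define a new method by $G'_{jn_0}(\lambda)=G_j(\lambda^{mn_0})$, and $G'_i=0$ when $n_0$ does not divide $i$. It satisfies $\deg G_i'\le mi$, and it has finite memory, by means of a delay line. Its iterates are those of Algorithm 1 on $W^{mn_0}$, each repeated $n_0$ times. By (a), it solves every problem on $\mathscr W_\sigma$ for every $c$.

Before this slowdown, (14) gives $T(q,0)=(1-2q/3)/(1-q)^2$. The poles of (9) are then the roots of $q^2-(2+2t/3)q+1+t$. For $0<t\le3$ the discriminant is nonpositive, so both roots have modulus $\sqrt{1+t}$. The new method therefore has
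$$r_\star\le(\sqrt3/2)^{1/n_0}\le1-\frac{1-\sqrt3/2}{n_0}.$$
Finally, $1/\kappa=\tanh(\frac m2\ln\frac1\sigma)\le\frac m2\ln\frac1\sigma$. Hence $n_0\le1+\frac{\ln2}{2}\kappa\le1.35\,\kappa$, and $r_\star\le1-1/(11\kappa)$. □

## 4 Numerical example

All values in this section follow from closed-form expressions. For Proximal-Tracking, $T(q,\lambda)=(1-q\lambda)^2/(1-q)^2$. The reciprocals of the poles of (9) are $(1\pm\mathrm i\sqrt t\lambda)/(1\pm\mathrm i\sqrt t)$, so the error evolves with the asymptotic factor
$$\Big(\frac{1+2\sqrt t\,|\operatorname{Im}\lambda|+t|\lambda|^2}{1+t}\Big)^{1/2}$$
per iteration. Setting $\lambda=0$ gives $r_\star=\sqrt3/2$.

Consider now three agents on the directed ring $W=(I+\Pi_3)/2$, with $\lambda=\frac12e^{\mathrm i\pi/3}$ and $t=\frac13$. The factor is $\sqrt{19}/4\approx1.09$. Asymptotically, the error of Proximal-Tracking is thus multiplied by about $5\cdot10^3$ every hundred iterations, for every $c$. Since $\|W-J\|=\frac12$, Algorithm 1 solves the same problem with any $\sigma\in(\frac12,1)$.

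To see the cost of this robustness, take $m=1$ and $\sigma=0.99$, so that $\kappa=199$, and run the methods on $W=J$.

| Method | $E_xE_v/(\lVert\boldsymbol x^\star\rVert\lVert\boldsymbol v^\star\rVert)$ |
|---|---|
| Proximal-Tracking | $1$ |
| Any one-round linear method stable on $\mathscr W_{0.99}$ | $\ge9900.25$ |
| Algorithm 1 with $\theta=0$ | $9950$ |

For the same $m$ and $\sigma$, every method covered by Theorem 2(b) has $r_\star>0.993$, against $0.866$ for Proximal-Tracking.

## 5 Conclusion

Within finite-memory linear proximal methods, the network-independent guarantee of Proximal-Tracking is incompatible with generic nonsymmetric weights. Convergence for all convex problems and all penalties can be recovered when a bound on the contraction factor is known. That bound then limits the accumulated residuals on every network of the family, and we have determined the optimal constant. Our results concern fixed coefficients shared by all agents, and they place no limit on adaptive methods. We have also not determined whether Theorem 1 remains true with unbounded memory.

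## References

[1] J. Agler, J. E. McCarthy, and N. J. Young. Facial behaviour of analytic functions on the bidisk. *Bulletin of the London Mathematical Society*, 43(3):478–494, 2011.

[2] P. L. Duren. *Univalent Functions*. Springer, 1983.

[3] A. Falsone and M. Prandini. Distributed decision-coupled constrained optimization via Proximal-Tracking. *Automatica*, 135:109938, 2022.

[4] B. Gharesifard and J. Cortés. Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Transactions on Automatic Control*, 59(3):781–786, 2014.

[5] Z. Li, W. Shi, and M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Transactions on Signal Processing*, 67(17):4494–4506, 2019.

[6] L. Liang, X. Huang, R. Xin, and K. Yuan. Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm. arXiv:2312.04928.

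[7] K. Margellos, A. Falsone, S. Garatti, and M. Prandini. Distributed constrained optimization and consensus in uncertain networks via proximal minimization. *IEEE Transactions on Automatic Control*, 63(5):1372–1387, 2018.

[8] A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.

[9] V. Paulsen. *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] K. Rokade and R. K. Kalaimani. Distributed ADMM with linear updates over directed networks. arXiv:2010.10421.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. In *Advances in Neural Information Processing Systems*, 2018.

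[13] F. Shahriari-Mehr, D. Bosch, and A. Panahi. Decentralized constrained optimization: Double averaging and gradient projection. arXiv:2106.11408.

[14] W. Shi, Q. Ling, G. Wu, and W. Yin. A proximal gradient algorithm for decentralized composite optimization. *IEEE Transactions on Signal Processing*, 63(22):6013–6023, 2015.

[15] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32(1):1–16, 1980.

[16] E. Tegling, B. Bamieh, and H. Sandberg. Scale fragilities in localized consensus dynamics. *Automatica*, 153:111046, 2023.

[17] B. Van Scoy and L. Lessard. A universal decomposition for distributed optimization algorithms. *IEEE Control Systems Letters*, 6:3044–3049, 2022.

[18] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed. Exact diffusion for distributed optimization and learning, Part I: Algorithm development. arXiv:1702.05122.

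[19] T. Yuan and X. Xiao. Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400, 2026.

[20] S. Zhang, W. Wu, Z. Li, J. Chen, and T. T. Georgiou. Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis. *IEEE Transactions on Automatic Control*, 2024.

[21] M. Zhu and S. Martínez. Discrete-time dynamic average consensus. *Automatica*, 46(2):322–329, 2010.

## Appendix

**Proof of Lemma 4**

Choose $r$ with $\|W_\perp\|<r<\sigma$. For $|\zeta|\le r$,
$$\frac1{\psi(r)}\le\operatorname{Re}\psi(\zeta)\le|\psi(\zeta)|\le\psi(r).$$
Together with (21), this gives
$$\operatorname{Re}\frac1{h(\zeta)}\ge\frac{\operatorname{Re}\psi(\zeta)}{\psi(r)h(r)},\qquad |h(\zeta)|\ge h(r).$$
Since $\operatorname{Re}h=|h|^2\operatorname{Re}(1/h)$, we obtain $\operatorname{Re}h(\zeta)\ge\frac{h(r)}{\psi(r)}\operatorname{Re}\psi(\zeta)$. The ratio $h/\psi$ is strictly decreasing on $(0,1)$, so
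$$\operatorname{Re}\chi(\zeta)\ge\Big(\frac{h(r)}{\psi(r)}-\frac{h(\sigma)}{\psi(\sigma)}\Big)\frac1{\psi(r)}=:\delta>0\qquad\text{for }|\zeta|\le r .$$

On square-summable sequences of disagreement vectors, define the operator $Z$ by $(Z\boldsymbol z)_0=0$ and $(Z\boldsymbol z)_k=W_\perp\boldsymbol z_{k-1}$. Then $\|Z\|<r$. Hence $\chi(Z)$ is bounded, and it is the causal convolution that maps $\{\boldsymbol x^\perp_k\}$ to $\{\boldsymbol e_k\}$. This proves the second claim.

Von Neumann's inequality [9, Chapter 1] states that $\|f(Z)\|\le\max_{|\zeta|\le r}|f(\zeta)|$ whenever $\|Z\|\le r$ and $f$ is holomorphic near the closed disk of radius $r$. Applied to $f=e^{-t\chi}$, it gives $\|e^{-t\chi(Z)}\|\le e^{-t\delta}$ for all $t\geq0$. Differentiating at $t=0$ yields
$$\langle\boldsymbol z,\chi(Z)\boldsymbol z\rangle\ge\delta\|\boldsymbol z\|^2 .$$
The first claim follows by causality, taking for $\boldsymbol z$ the sequence $\{\boldsymbol x_k^\perp\}$ truncated after index $K$. □
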